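# Per-link Memory in Initialization-free Linear Algorithms for Distributed Convex Optimization: A Sharp Threshold on Graph Covers and a Trade-off on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many variables a continuous-time linear time-invariant algorithm must store to reach the exact optimum from every initial state, with convergent internal states, as fast as ordinary consensus. Speed is measured by the relaxation time $T$, the normalized time integral of the state error, and is compared with the algebraic connectivity $\lambda_2$. We first consider gains that are unchanged on covering graphs, as happens when they are computed deterministically without global information. For a graph with $N$ agents and $E$ links, $T=O(1/\lambda_2)$ is achievable on all its covers if and only if at least $N+E$ states are allowed. With even one state fewer, $T=\Omega(\lambda_2^{-3/2})$ on suitable covers. With fewer than $(3N+E-1)/2$ states, $T=\Omega(\lambda_2^{-2})$, an order that two states per agent attain. We then allow private random labels, assuming that the gains, a consensus equilibrium and the weights of a balance law are bounded and locally determined. On trees of maximum degree $\Delta$, the optimal exponent of $1/\lambda_2$ with $d$ states per agent, $3\le d\le\Delta$, is then $2-\log d/\log\Delta+O(1/\log\Delta)$.

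**Keywords:** Distributed convex optimization, initialization-free algorithm, lower bound, memory, covering graph.

## 1 Introduction

In distributed convex optimization, agents minimize a sum of private costs by communicating with their neighbors. When agents can join or leave, an algorithm should need neither the network size nor a coordinated initial state. Yang and Ni [1] stress both requirements. For undirected graphs, they combine heavy-ball dynamics with the proportional-integral (PI) estimator of [2], and they observe that their design pays for its advantages with extra variables. Their agents store four variables each, whatever their degree. This raises the question of how fast an algorithm meeting both requirements can be with a given amount of memory.

Several designs are known. Two variables per agent suffice for convergence at the consensus rate $\lambda_2$ if a zero-sum initial condition is imposed, as in [4], or if an internal state may grow without bound, as in [5]. The PI algorithm of Wang and Elia [3] avoids both concessions, but it applies the Laplacian twice and has a mode with rate of order $\lambda_2^2$. Placing an integrator on each link also avoids both concessions (see Jane-Soneira et al. [6]) and keeps the rate $\lambda_2$. Its memory, however, grows with the number of links.

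Existing lower bounds do not decide whether this growth is necessary. Sundararajan et al. [7] show that one state per agent is insufficient for correctness, and [6, Proposition 14] shows that the architecture considered there needs $N-1$ controllers in addition to the agents. Olshevsky and Tsitsiklis [8] prove a quadratic time bound for smooth averaging with one state per agent, and ask what extra variables can achieve. The oracle bounds of Scaman et al. [9] allow unlimited memory, while Tegling et al. [10] bound the noise amplification of dynamic feedback on lattices. To our knowledge, no earlier result shows that the speed of initialization-free optimization forces memory to grow with the degree.

Our proofs borrow several tools. Covering graphs were used for impossibility results by Angluin [11]. Fourier analysis on abelian covers [12] and first-order correctors [13] are standard. The dimension count on trees is inspired by that for harmonic Dirichlet functions [15], and we make it quantitative by adapting the leverage-score reweighting of Cohen et al. [14]. The main contributions, all for linear time-invariant algorithms with nearest-neighbor coupling, are as follows.

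1) For gains that are unchanged on covers, we find the exact memory threshold for relaxation time $O(1/\lambda_2)$. It is one state per agent plus one state per link, on every base graph. Below it, the exponent of $1/\lambda_2$ jumps to at least $3/2$.

2) In the same model, we show that the exponent is at least $2$ below $(3N+E-1)/2$ states. For primal-dual gradient dynamics, this holds everywhere below the threshold. In these cases, added states cannot improve on the order achieved by two states per agent.

3) For randomized algorithms satisfying a locality and boundedness assumption, we determine the optimal exponent on trees up to $O(1/\log\Delta)$. The upper bound comes from splitting the links at random among a small number of PI loops.

Section 2 gives the model. Section 3 treats deterministic algorithms, and Section 4 treats randomized ones. Section 5 presents two examples, and Section 6 lists the remaining questions.

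## 2 Preliminaries and problem formulations

### 2.1 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or induced norm, and $X^*$ for the conjugate transpose. Graphs are simple, undirected and unweighted. A graph $\mathcal G$ has $N$ nodes, $E$ edges, neighbor sets $N_i$ and Laplacian $L$. The second smallest eigenvalue of $L$ is $\lambda_2$.

If the degrees are at most $\Delta$, then $\|L\|\le2\Delta$. For connected graphs with $N\ge2$,

$$\lambda_2\ge\frac1{N\,\mathrm{diam}(\mathcal G)},\qquad\text{and}\qquad \lambda_2\le\frac{4\Delta}N\ \text{ if $\mathcal G$ is a tree}.\tag{1}$$

The first bound follows from [17]. For the second, the largest branch at a centroid has $m$ nodes with $(N-1)/\Delta\le m\le N/2$. Its centered indicator has Rayleigh quotient $N/(m(N-m))\le4\Delta/N$.

A *cover* of a graph $\mathcal H$ is a finite connected graph with a map onto $\mathcal H$ that sends the neighbors of each node bijectively to the neighbors of its image. In particular, $\mathcal H$ covers itself.

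### 2.2 Problem formulation

The agents seek the minimizer $x^\star$ of $\sum_{i=1}^Nf_i(x)$. We take $x\in\mathbf R$. For vector problems solved coordinatewise, each state below stands for one stored vector.

**Assumption 1 (Connectivity).** The graph is connected, $N\ge2$, and all degrees are at most $\Delta$.

**Assumption 2 (Costs).** Each $f_i$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient.

Agent $i$ stores $\xi_i\in\mathbf R^{d_i}$ and runs

$$\dot\xi_i=\sum_{j\in N_i\cup\{i\}}F_{ij}\xi_j-b_i\nabla f_i(x_i),\qquad x_i=c_i^{\rm T}\xi_i.\tag{2}$$

The gains are constant in time, but they may differ between agents and between links. The total memory is $D=\sum_id_i$.

The lower bounds use only the test costs $f_i(x)=(x-u_i)^2/2$, for which $x^\star=\mathbf 1^{\rm T}u/N$. With these costs, (2) becomes

$$\dot\xi=A\xi+Bu,\qquad x=C\xi,\tag{3}$$

where $B=\mathrm{diag}(b_i)$, $C=\mathrm{diag}(c_i^{\rm T})$ and $A=F-BC$.

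**Definition 1 (Admissibility).** The algorithm is *admissible* on $\mathcal G$ if, for every $u$ and every $\xi(0)$, the solution of (3) converges and $x(t)\to x^\star\mathbf 1$.

**Definition 2 (Relaxation time).** The relaxation time $T$ of an admissible algorithm is the least constant such that all solutions of (3) satisfy

$$\int_0^\infty\|\xi(t)-\xi(\infty)\|\,{\rm d}t\le T\|\xi(0)-\xi(\infty)\|.$$

An estimate $\|\xi(t)-\xi(\infty)\|\le K{\rm e}^{-\rho t}\|\xi(0)-\xi(\infty)\|$ implies $T\le K/\rho$. Our lower bounds therefore apply to $K/\rho$ in every such estimate. For ordinary consensus $\dot x=-Lx$, the corresponding quantity is $1/\lambda_2$.

**Remark 1.** Both arbitrary initialization and convergence of the states matter. Let $G(x)=\mathrm{col}(\nabla f_i(x_i))$. On the test costs, the two-state algorithm $\dot x=-G(x)-z$, $\dot z=Lx$ converges at a rate of order $\lambda_2$, but it needs $\mathbf 1^{\rm T}z(0)=0$. The variant $\dot x=-G(x)-Lz$, $\dot z=x$ has the same output rate from every initial state, but $z$ diverges when $x^\star\ne0$.

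## 3 Deterministic algorithms over covering graphs

An algorithm on $\mathcal H$ *lifts* to any cover: each agent and each link uses the gains of its image. Lifting expresses the absence of global information. A deterministic message-passing procedure that computes the gains from local data cannot distinguish a node from its copies in a cover [11]. The local data may include port numbers, edge orientations and locally unique identifiers.

### 3.1 Algorithm design

All our upper bounds use the primal-dual dynamics

$$\dot x=-G(x)-M^{\rm T}z,\qquad\dot z=Mx,\qquad\ker M=\mathrm{span}\{\mathbf 1\}.\tag{4}$$

Let $\sigma$ be the smallest positive singular value of $M$. Two choices are classical.

1) $M$ is the edge-by-node incidence matrix of an orientation, and each edge variable is stored at the tail of its edge. Then $D=N+E$ and $\sigma^2=\lambda_2$.

2) $M=L$. Then $D=2N$ and $\sigma^2=\lambda_2^2$.

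Both have the form (2), satisfy $\|M\|\le2\Delta$, and lift to algorithms of the same kind. The next estimate is standard (compare [16]), and we include its proof for completeness.

**Lemma 1.** Under Assumption 2, every solution $\xi=(x,z)$ of (4) converges, $x(t)\to x^\star\mathbf 1$, and

$$\|\xi(t)-\xi(\infty)\|\le\sqrt3\,{\rm e}^{-\epsilon\sigma^2t/3}\|\xi(0)-\xi(\infty)\|,\qquad\epsilon=\frac{\mu}{\ell^2+2\|M\|^2}.$$

In particular, (4) is admissible and $T\le6(1+2\|M\|^2)/\sigma^2$.

**Proof.** Since $\mathbf 1^{\rm T}G(x^\star\mathbf 1)=0$, there is $z^\star$ with $M^{\rm T}z^\star=-G(x^\star\mathbf 1)$ and $z(0)-z^\star\in\mathrm{range}\,M$. Put $\tilde x=x-x^\star\mathbf 1$, $\tilde z=z-z^\star$ and $g=G(x)-G(x^\star\mathbf 1)$. Then $\tilde z$ remains in $\mathrm{range}\,M$, so $\|M^{\rm T}\tilde z\|\ge\sigma\|\tilde z\|$.

Let $U=\|\tilde x\|^2+\|\tilde z\|^2$ and $V=U+2\epsilon\tilde x^{\rm T}M^{\rm T}\tilde z$. Since $\epsilon\|M\|\le1/2$, we have $U/2\le V\le3U/2$. Moreover,

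$$\begin{aligned}\dot V&=-2\tilde x^{\rm T}g+2\epsilon\left(\|M\tilde x\|^2-g^{\rm T}M^{\rm T}\tilde z-\|M^{\rm T}\tilde z\|^2\right)\\&\le-\mu\|\tilde x\|^2-\epsilon\|M^{\rm T}\tilde z\|^2\le-\epsilon\sigma^2U\le-\tfrac23\epsilon\sigma^2V.\end{aligned}$$

The estimate follows. Integrating it with $\mu=\ell=1$ bounds $T$. □

### 3.2 Convergence analysis

We first derive the structure shared by all admissible algorithms.

**Lemma 2.** For an admissible algorithm, there are $e,p\in\mathbf R^D$ such that

$$Ae+B\mathbf 1=0,\qquad Ce=\mathbf 1,\qquad A^{\rm T}p+C^{\rm T}\mathbf 1=0,\qquad B^{\rm T}p=\mathbf 1.\tag{5}$$

Furthermore, $\dim\ker A\le D-2N+1$.

**Proof.** Convergence for $u=0$ shows that $\mathbf R^D=\ker A\oplus\mathrm{range}\,A$ and that $A$ is Hurwitz on its range. Each vector in $\ker A$ is an equilibrium for $u=0$, so $\ker A\subseteq\ker C$. An equilibrium exists for each $u$, so $\mathrm{range}\,B\subseteq\mathrm{range}\,A$.

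Let $A^\#$ be the inverse of $A$ on its range, extended by zero on its kernel. The vector $-A^\#Bu$ is an equilibrium for the input $u$. Hence

$$AA^\#B=B,\qquad CA^\#A=C,\qquad-CA^\#B=\mathbf 1\mathbf 1^{\rm T}/N.\tag{6}$$

Thus $e=-A^\#B\mathbf 1$ and $p^{\rm T}=-\mathbf 1^{\rm T}CA^\#$ satisfy (5).

By (6), no $b_i$ or $c_i$ vanishes, so $B$ and $C$ have rank $N$. The restriction of $C$ to $\mathrm{range}\,A$ also has rank $N$. It maps the $N$-dimensional subspace $\mathrm{range}(A^\#B)$ onto a line, so its kernel has dimension at least $N-1$. Therefore $\mathrm{rank}\,A\ge2N-1$. □

The vector $e$ is an equilibrium when all $u_i=1$. The vector $p$ gives the balance law $\frac{\rm d}{{\rm d}t}p^{\rm T}\xi=-\sum_i\nabla f_i(x_i)$. The next lemma converts approximate versions of these two objects into a lower bound.

**Lemma 3.** Consider an admissible algorithm. Let $\phi\in\mathbf C^N$ satisfy $\mathbf 1^{\rm T}\phi=0$. For any $\zeta,\tilde\zeta\in\mathbf C^D$, put

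$$r=A\zeta+B\phi,\qquad\tilde r=A^{\rm T}\tilde\zeta+C^{\rm T}\phi.$$

Then

$$|\phi^*C\zeta+\tilde\zeta^*r|\le T\,\|r\|\,\|\tilde r\|.\tag{7}$$

**Proof.** We have $r\in\mathrm{range}\,A$ and, by (6), $CA^\#B\phi=0$. Hence

$$\tilde r^*A^\#r=\tilde\zeta^*AA^\#r+\phi^*CA^\#(A\zeta+B\phi)=\tilde\zeta^*r+\phi^*C\zeta.$$

Also $A^\#r=-\int_0^\infty{\rm e}^{At}r\,{\rm d}t$. Applying Definition 2 to the real and imaginary parts of $r$ gives $\|A^\#r\|\le T\|r\|$. □

We next construct the covers. Let $\mathcal H$ have $N_0$ nodes, $E_0$ edges and cycle rank $\beta=E_0-N_0+1\ge1$. Fix a spanning tree, and orient and number the remaining $\beta$ edges. Define $g_{vw}=-g_{wv}\in\mathbf Z^\beta$ to be zero on tree edges and the $j$-th unit vector on the $j$-th remaining edge. Put $g_{vv}=0$.

For a nonsingular integer matrix $W$, let $\Gamma=\mathbf Z^\beta/W\mathbf Z^\beta$. The graph $\mathcal G_W$ has nodes $(v,a)$ with $a\in\Gamma$, and it joins $(v,a)$ to $(w,a+g_{vw})$ for each $w\in N_v$. It is connected because the unit vectors generate $\Gamma$, and it covers $\mathcal H$.

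We call $\theta\in2\pi W^{-\rm T}\mathbf Z^\beta$ a *frequency*. The functions $\chi_\theta(a)={\rm e}^{{\rm i}\theta^{\rm T}a}$ are the characters of $\Gamma$.

**Lemma 4.** Let $\omega\in\mathbf R^\beta$ be a unit vector. For all large integers $n$, there is a cover $\mathcal G_n=\mathcal G_{W_n}$ with $\lambda_2(\mathcal G_n)=\Theta(n^{-2})$ that has a frequency

$$\theta_n=\tau\omega+O(\tau^2),\qquad\tau=2\pi/n.$$

**Proof.** Choose an orthogonal matrix $Q$ with first column $\omega$, and round each entry of $nQ$ to obtain $W_n$. Then $\|W_n\|\le n+\beta$ and $W_n^{-\rm T}=Q/n+O(n^{-2})$. Let $\theta_n$ be the first column of $2\pi W_n^{-\rm T}$. Its character is nontrivial for large $n$.

The Laplacian of $\mathcal G_n$ splits into one block for each character. The block of $\chi_\theta$ has quadratic form

$$\sum_{\{v,w\}\text{ an edge of }\mathcal H}|\psi_v-{\rm e}^{{\rm i}\theta^{\rm T}g_{vw}}\psi_w|^2.\tag{8}$$

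Taking $\theta=\theta_n$ and $\psi=\mathbf 1$ gives $\lambda_2=O(n^{-2})$.

The trivial character contributes the fixed spectrum of $\mathcal H$. Every other character has a nonzero frequency $\theta\in[-\pi,\pi]^\beta$, and $\|\theta\|\ge2\pi/\|W_n\|$. Suppose that a unit vector $\psi$ gives the value $\delta^2$ in (8), with $\delta\ge0$. The tree edges show that any two entries of $\psi$ differ by at most $N_0\delta$. Thus either $\delta\ge N_0^{-3/2}/2$, or every entry has modulus at least $N_0^{-1/2}/2$. In the second case, the $j$-th non-tree edge gives

$$\tfrac2\pi|\theta_j|\le|1-{\rm e}^{{\rm i}\theta_j}|\le2\sqrt{N_0}\,(N_0+1)\delta.$$

In both cases $\delta\ge c\|\theta\|$, where $c>0$ depends only on $\mathcal H$. Hence $\lambda_2=\Omega(n^{-2})$. □

We call an algorithm *reciprocal* if $SA=A^{\rm T}S$ and $SB=C^{\rm T}$ for some real matrix $S$ that is block diagonal with respect to the agents. The dynamics (4) are reciprocal, with $S=1$ on primal coordinates and $S=-1$ on dual coordinates. This remains true if a term $-Lx$ is added to $\dot x$.

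**Theorem 1.** Let $\mathcal H$ be a connected graph with $N_0$ nodes and $E_0\ge N_0$ edges. Consider an algorithm (2) on $\mathcal H$ with total memory $D$ whose lift to every cover is admissible. There are $c>0$ and covers $\mathcal G_n$ with $\lambda_2(\mathcal G_n)\to0$ such that

$$T(\mathcal G_n)\ge c\,\lambda_2(\mathcal G_n)^{-\alpha},$$

where one can take

1) $\alpha=1$ in all cases;

2) $\alpha=3/2$ if $D<N_0+E_0$;

3) $\alpha=2$ if $D<(3N_0+E_0-1)/2$;

4) $\alpha=2$ if $D<N_0+E_0$ and the algorithm is reciprocal.

Conversely, there are reciprocal algorithms with $D=N_0+E_0$ and $D=2N_0$ whose lifts to all covers satisfy $T=O(\lambda_2^{-1})$ and $T=O(\lambda_2^{-2})$, respectively.

**Proof.** The converse follows from Lemma 1 and the two choices of $M$ in Section 3.1. For the lower bounds, let $A,B,C,e,p$ refer to $\mathcal H$. Define block matrices by

$$A(\theta)_{vw}={\rm e}^{{\rm i}\theta^{\rm T}g_{vw}}A_{vw},\qquad J(\theta)_{vw}=(\theta^{\rm T}g_{vw})A_{vw}.$$

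Then $J(\theta)$ is real and linear in $\theta$, and $A(\theta)=A+{\rm i}J(\theta)+O(\|\theta\|^2)$. On vectors with components $\chi_\theta(a)\zeta_v$, the lifted system matrix acts as $A(\theta)$, and its transpose acts as $A(\theta)^*$.

For a nontrivial character, the vector $\phi_{(v,a)}=\chi_\theta(a)$ has zero sum. Apply Lemma 3 on the cover to this $\phi$ and to the vectors $\chi_\theta(a)\zeta_v$ and $\chi_\theta(a)\tilde\zeta_v$. Division by $|\Gamma|$ gives

$$|\mathbf 1^{\rm T}C\zeta+\tilde\zeta^*r|\le T\|r\|\|\tilde r\|,\qquad r=A(\theta)\zeta+B\mathbf 1,\quad\tilde r=A(\theta)^*\tilde\zeta+C^{\rm T}\mathbf 1.\tag{9}$$

Take the covers of Lemma 4 and $\theta=\theta_n$, with $\omega$ to be chosen. For fixed real vectors $y,\tilde y$, put $\zeta=e+{\rm i}\tau y$ and $\tilde\zeta=p+{\rm i}\tau\tilde y$. By (5),

$$r={\rm i}\tau\big(Ay+J(\omega)e\big)+O(\tau^2),\qquad\tilde r={\rm i}\tau\big(A^{\rm T}\tilde y-J(\omega)^{\rm T}p\big)+O(\tau^2).\tag{10}$$

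The left side of the inequality in (9) is $N_0+O(\tau)$. Any choice of $\omega,y,\tilde y$ therefore gives $T=\Omega(\tau^{-2})$. Since $\lambda_2=\Theta(\tau^2)$, this proves 1).

Let $\nu=\dim\ker A$, so that $\nu\le D-2N_0+1$ by Lemma 2. Each of the two conditions

$$J(\omega)e\in\mathrm{range}\,A,\qquad J(\omega)^{\rm T}p\in\mathrm{range}\,A^{\rm T}\tag{11}$$

consists of $\nu$ homogeneous linear equations in $\omega\in\mathbf R^\beta$.

If $D<N_0+E_0$, then $\nu<\beta$, so some unit vector $\omega$ satisfies the first condition. Choose $y$ with $Ay=-J(\omega)e$. Now $r=O(\tau^2)$ and $\tilde r=O(\tau)$, so $T=\Omega(\tau^{-3})$. This proves 2).

If $D<(3N_0+E_0-1)/2$, then $2\nu<\beta$, so some unit vector satisfies both conditions. Both first-order terms in (10) can then be cancelled, which gives $T=\Omega(\tau^{-4})$. This proves 3).

For 4), choose $\omega$ and $y$ as in 2), but take $\tilde\zeta=S\zeta$. Reciprocity gives $A(\theta)^*S=SA(\theta)$. Hence $\tilde r=Sr=O(\tau^2)$, and again $T=\Omega(\tau^{-4})$. □

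**Remark 2.** Suppose that a rule for choosing gains respects lifting and guarantees $T=O(\lambda_2^{-\alpha})$, with $\alpha<3/2$, on all graphs satisfying Assumption 1. Then it uses at least $N+E$ states on *every* such graph. For graphs with a cycle this is Theorem 1. For trees, Lemma 2 already gives $D\ge2N-1=N+E$. The proof also explains the count: correctness requires $\mathrm{rank}\,A\ge2N-1$, and speed requires one zero mode for each independent cycle.

**Remark 3.** Let $\mathcal H$ be $\Delta$-regular with $\Delta\ge2$, and allow at most $d$ states per agent. Then $T=O(1/\lambda_2)$ is achievable on all covers exactly when $d\ge\lceil\Delta/2\rceil+1$. Sufficiency uses an orientation with out-degrees at most $\lceil\Delta/2\rceil$, obtained from an Euler tour after pairing any odd-degree nodes. For $2\le d\le(\Delta+5)/4$, the optimal exponent is exactly $2$.

**Remark 4.** The slowdown appears in the estimates $x_i$ unless the algorithm has large transients. Suppose that $\|{\rm e}^{At}\|\le K$ on $\mathrm{range}\,A$ for all $t\ge0$. In the notation of Lemma 3, take $u=\phi$ and $\xi(0)=\zeta$, reading a complex solution as a pair of real ones. Then $x^\star=0$ and $\dot\xi={\rm e}^{At}r$. The identity $\phi^*C=\tilde r^*-\tilde\zeta^*A$ yields

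$$|\phi^*x(t)-\phi^*x(0)|\le(K+1)\|\tilde\zeta\|\|r\|+Kt\|r\|\|\tilde r\|.$$

If $K$ is bounded, a fixed fraction of the initial output error thus persists for a time of the order of the lower bound. This applies to Theorem 1 and to Theorem 2 below.

## 4 Randomized algorithms over trees

Private random labels destroy the symmetry used in Section 3. We now show that, for local algorithms, small memory still causes a polynomial slowdown. The graphs are trees fixed before the labels are drawn.

**Assumption 3 (Local randomized design).** Each agent draws an independent uniform label in $[0,1]$. There are constants $d,R,\Lambda$ with the following properties.

1) A measurable, isomorphism-invariant rule determines $d_i\le d$, the gains of agent $i$, and vectors $e_i,p_i\in\mathbf R^{d_i}$ from the labeled ball of radius $R$ around $i$.

2) The norms of $A_{ij}$ for $j\ne i$, of $e_i$ and of $p_i$ are at most $\Lambda$.

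3) On every tree satisfying Assumption 1, almost surely, the algorithm is admissible and $e=\mathrm{col}(e_i)$, $p=\mathrm{col}(p_i)$ satisfy (5).

**Remark 5.** The labels are almost surely unique identifiers. Vectors satisfying (5) always exist by Lemma 2, but their locality and boundedness are a real restriction. It holds for every algorithm (4) with bounded, locally chosen $M$, since one can take $e_i=p_i=(1,0,\dots,0)^{\rm T}$.

Let $\mathbb T$ be the infinite $\Delta$-regular tree with independent labels, and fix an edge $\{o,o'\}$. The *depth* of a node is its distance to this edge. Let $\mathbb T_h$ be the subtree of nodes of depth at most $h$. For $\Delta\ge3$, it has $N\le4(\Delta-1)^h$ nodes.

The rule in Assumption 3 also applies on $\mathbb T$. For adjacent nodes, define

$$a_{vj}=\mathrm{col}(A_{vj}e_j,\ A_{jv}^{\rm T}p_j)\in\mathbf R^{2d_v},\qquad\|a_{vj}\|^2\le2\Lambda^4.$$

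On a finite tree, choose $\zeta_v=\phi_ve_v$ and $\tilde\zeta_v=\phi_vp_v$ in Lemma 3. Then (5) gives $C\zeta=\phi$ and

$$\mathrm{col}(r_v,\tilde r_v)=\sum_{j\in N_v}(\phi_j-\phi_v)a_{vj}.\tag{12}$$

Each node therefore tests at most $2d$ linear combinations of its $\Delta$ increments. We will construct a nonconstant $\phi$ that nearly passes all these tests. The following weights control the edges that a node tests especially well.

**Lemma 5.** Let $0<\eta<1$ and $\varepsilon>0$. There are random weights $w_{vj}=w_{jv}\in(0,1]$ on the edges of $\mathbb T$ such that, for all adjacent $v,m$,

$$w_{vm}\rho_{vm}\le\eta,\qquad\text{where}\quad\rho_{vm}=a_{vm}^{\rm T}\Big(\varepsilon I+\sum_{j\in N_v\setminus\{m\}}w_{vj}a_{vj}a_{vj}^{\rm T}\Big)^{-1}a_{vm}.\tag{13}$$

Moreover, $\Pr(w_{oo'}<1)\le8d/(\eta\Delta)$.

**Proof.** Start with all weights equal to one, and repeat the simultaneous update

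$$w_{vm}\leftarrow\frac{\eta}{\max\{\eta,\rho_{vm}(w),\rho_{mv}(w)\}}.$$

The update preserves the coordinatewise order, and its first step increases no weight. The iterates therefore decrease. They stay bounded away from zero because $\rho_{vm}\le2\Lambda^4/\varepsilon$. Each updated weight depends continuously on finitely many weights, so the limit is a fixed point.

This fixed point satisfies (13). If an edge has weight less than one, then equality holds in (13) at one of its ends. The construction is measurable and commutes with the automorphisms of $\mathbb T$.

Put $P_v=\sum_{j\in N_v}w_{vj}a_{vj}a_{vj}^{\rm T}$. By the Sherman–Morrison formula,

$$s_{vm}:=w_{vm}a_{vm}^{\rm T}(\varepsilon I+P_v)^{-1}a_{vm}=\frac{w_{vm}\rho_{vm}}{1+w_{vm}\rho_{vm}}.$$

Also $\sum_{m\in N_v}s_{vm}=\mathrm{tr}\big(P_v(\varepsilon I+P_v)^{-1}\big)\le2d$. The $\Delta$ summands have the same distribution, so $\mathbf Es_{vm}\le2d/\Delta$.

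Equality in (13) forces $s_{vm}\ge\eta/2$. By Markov's inequality, this has probability at most $4d/(\eta\Delta)$. Summing over the two ends of $\{o,o'\}$ completes the proof. □

**Theorem 2.** Let Assumption 3 hold with $\Delta\ge3$, and put

$$\gamma=\min\left\{1,\frac{\log(16d)}{\log(\Delta-1)}\right\}.$$

There is $c>0$, depending only on $d,\Delta,R,\Lambda$, such that for all large $h$,

$$\Pr\left(T(\mathbb T_h)\ge cN^{2-\gamma}\right)\ge\tfrac12.$$

**Proof.** Let $\psi^0$ equal $1$ on the half of the tree containing $o$ and $-1$ on the other half. If $\gamma=1$, take $\phi=\psi^0$. Then (12) gives $r,\tilde r=O(1)$, and (7) gives $T=\Omega(N)$.

Now suppose that $16d<\Delta-1$. Apply Lemma 5 with $\eta=16d/(\Delta-1)$ and $\varepsilon=\eta^h$. We work on the event $w_{oo'}=1$, which has probability at least $1/2$. Labels outside $\mathbb T_h$ are used only in the analysis.

We define $\psi$ on $\mathbb T$ recursively. Set $\psi_o=1$ and $\psi_{o'}=-1$, and regard $o$ and $o'$ as each other's parents. Suppose that $\psi$ is known at $v$ and at its parent $m$. With $j$ ranging over the children of $v$, put

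$$g=\psi_m-\psi_v,\qquad Q=\varepsilon I+\sum_jw_{vj}a_{vj}a_{vj}^{\rm T},\qquad y=Q^{-1}a_{vm},$$

and define $\psi_j=\psi_v-g\,w_{vj}a_{vj}^{\rm T}y$. The residual at $v$ is

$$\varrho_v:=ga_{vm}+\sum_j(\psi_j-\psi_v)a_{vj}=g\varepsilon y.$$

Consequently, by (13),

$$\sum_j\frac{(\psi_j-\psi_v)^2}{w_{vj}}+\frac{\|\varrho_v\|^2}\varepsilon=g^2y^{\rm T}Qy=g^2\rho_{vm}\le\eta\,\frac{g^2}{w_{vm}}.\tag{14}$$

Let $\mathcal E_l$ be the sum of $g^2/w_{vm}$ over the nodes $v$ of depth $l$. Then $\mathcal E_0=8$, and summing (14) gives

$$\mathcal E_l\le8\eta^l,\qquad\sum_v\|\varrho_v\|^2\le\frac{8\varepsilon\eta}{1-\eta}.\tag{15}$$

Since all weights are at most one, $\mathcal E_l$ also bounds the unweighted sum of squared increments at depth $l$.

Restrict $\psi$ to $\mathbb T_h$ and subtract its mean to obtain $\phi$. At depths less than $h-R-1$, the vectors $a_{vj}$ on $\mathbb T_h$ agree with those on $\mathbb T$, so (12) equals $\varrho_v$. At the remaining nodes, we apply the Cauchy–Schwarz inequality to (12) and count each edge at most twice. This yields

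$$\|r\|^2+\|\tilde r\|^2\le\frac{8\varepsilon\eta}{1-\eta}+4\Delta\Lambda^4\sum_{l\ge h-R-1}\mathcal E_l=O(\eta^h).\tag{16}$$

It remains to bound $\|\phi\|$ from below. A node of depth $l$ has at most $(N/2)(\Delta-1)^{-l}$ descendants in $\mathbb T_h$, including itself. Decompose $\psi-\psi^0$ by the depth at which each increment occurs. By (15) and $\Delta-1>16$,

$$\|\psi-\psi^0\|\le\sum_{l=1}^h\left(\frac{N\mathcal E_l}{2(\Delta-1)^l}\right)^{1/2}\le2\sqrt N\sum_{l\ge1}4^{-l}=\tfrac23\sqrt N.$$

The vector $\psi^0$ has zero mean and norm $\sqrt N$, so $\|\phi\|\ge\sqrt N/3$. Lemma 3 gives

$$\|\phi\|^2-\Lambda\|\phi\|\|r\|\le T\|r\|\|\tilde r\|.$$

Together with (16), this implies $T=\Omega(N\eta^{-h})$. Finally, $\eta^{-h}=(\Delta-1)^{h(1-\gamma)}\ge(N/4)^{1-\gamma}$. □

We now design an algorithm that nearly matches this bound on every tree. Each agent uses its label to draw a uniform color $\kappa_i\in\mathbf Z_q$. The link $\{i,j\}$ receives the class $\kappa_i+\kappa_j$ modulo $q$. Let $L_a$ be the Laplacian of the links of class $a$. The agents run

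$$\dot x=-G(x)-\sum_{a\in\mathbf Z_q}L_az^a,\qquad\dot z^a=L_ax.\tag{17}$$

This is (4) with $M=\mathrm{col}(L_a)$. It uses $d=q+1$ states per agent, and each agent can broadcast the same message to all its neighbors. Since $\sum_aL_a=L$, we have $\ker M=\mathrm{span}\{\mathbf 1\}$ and $M^{\rm T}M\preceq2\Delta L$. By Lemma 1, (17) converges under Assumptions 1 and 2 for every coloring and every initial state. It also satisfies Assumption 3.

**Theorem 3.** Let $\Delta\ge2$, $2\le q\le2\Delta$ and $\gamma'=\log(q/2)/\log\Delta$. On every tree satisfying Assumption 1, with probability at least $1-(q+1)/N$, algorithm (17) has

$$\sigma^{-2}=O\left(\lambda_2^{-1}N^{1-\gamma'}\log^3N\right).$$

The same bound holds for $T$, with a constant depending only on $\Delta$.

**Proof.** Root the tree anywhere. The root color and the link classes determine the coloring bijectively, so the link classes are independent and uniform.

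Fix a class. Let $Z_v$ count the descendants of $v$, including $v$, that are joined to $v$ by links of that class. Put

$$Y_v=\sum_{j\text{ a descendant of }v}(2/q)^{\mathrm{dist}(v,j)},\qquad Y=\max_vY_v.$$

We claim that $\mathbf E\,{\rm e}^{Z_v/Y}\le{\rm e}^{Y_v/Y}$. This holds at the leaves. If it holds at all children $j$ of $v$, then independence and the bound ${\rm e}^t-1\le2t$ on $[0,1]$ give

$$\mathbf E\,{\rm e}^{Z_v/Y}\le{\rm e}^{1/Y}\prod_j\left(1+\frac{{\rm e}^{Y_j/Y}-1}q\right)\le\exp\left(\frac{1+(2/q)\sum_jY_j}Y\right)={\rm e}^{Y_v/Y}.$$

Thus $\Pr(Z_v>Y(1+3\ln N))\le N^{-3}$. Every component of a class is counted by $Z_v$ at its highest node. Outside an event of probability $q/N^2$, all components of all classes therefore have at most $Y(1+3\ln N)$ nodes.

At most $2\Delta^l$ nodes lie within distance $l$ of $v$, and $2/q=\Delta^{-\gamma'}$. The $m$-th nearest descendant hence contributes at most $(2/m)^{\gamma'}\le2N^{1-\gamma'}/m$ to $Y_v$. It follows that $Y\le2N^{1-\gamma'}(1+\ln N)$.

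A path with $l$ links lies in one class with probability $q^{1-l}$, and the tree has at most $N^2/2$ nontrivial paths. Outside a further event of probability $1/N$, all components have diameter at most $3\log_2N$.

Apply (1) to each component. Every positive eigenvalue of every $L_a$ is at least $1/X$, where $X=O(N^{1-\gamma'}\log^3N)$. Hence

$$M^{\rm T}M=\sum_aL_a^2\succeq\frac1X\sum_aL_a=\frac LX.$$

This gives $\sigma^2\ge\lambda_2/X$, and Lemma 1 gives the bound on $T$. □

**Corollary 1.** Let $\alpha(d,\Delta)$ be the infimum of the exponents $\alpha$ for which some algorithm satisfying Assumption 3 achieves $T=O(\lambda_2^{-\alpha})$, with probability at least $3/4$, uniformly over trees of maximum degree at most $\Delta$. For $3\le d\le\Delta$,

$$\max\left\{1,\ 2-\frac{\log(16d)}{\log(\Delta-1)}\right\}\le\alpha(d,\Delta)\le2-\frac{\log((d-1)/2)}{\log\Delta}.$$

In particular, $\alpha(d,\Delta)=2-\log d/\log\Delta+O(1/\log\Delta)$, uniformly in $d$.

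**Proof.** On $\mathbb T_h$, (1) gives $\lambda_2^{-1}=O(N\log N)$. The event in Theorem 2 intersects every event of probability $3/4$, which gives the lower bound.

For the upper bound, use Theorem 3 with $q=d-1$, together with $N\le4\Delta/\lambda_2$ from (1). The finitely many trees with $N<4(q+1)$ affect only the constant. □

## 5 Examples

Both examples are calculated analytically.

**Example 1.** The heavy-ball algorithm of [1] for undirected graphs is

$$\dot x=v,\qquad\dot v=-v-y-Lx,\qquad\dot y=-y+kG(x)-Lz,\qquad\dot z=Ly.$$

The vectors $e_i=(1,0,0,0)^{\rm T}$ and $p_i=(1,1,-1,0)^{\rm T}/k$ satisfy (5), so they are local and bounded. For the test costs, a Laplacian eigenvalue $\lambda$ contributes the characteristic polynomial

$$(s^2+s+\lambda)(s^2+s+\lambda^2)+ks.$$

Suppose that $0<\lambda\le\min\{1,k\}$. The polynomial is positive at $s=0$. At $s=-\lambda^3/k$, the two factors lie in $[0,\lambda]$ and $[0,\lambda^2]$, so the polynomial is nonpositive. It therefore has a root in $[-\lambda^3/k,0)$. Hence $T\ge k\lambda_2^{-3}$ whenever the algorithm is admissible and $\lambda_2\le\min\{1,k\}$.

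Theorem 1 shows how far a redesign can go if it keeps four states per agent and respects lifting. On covers of a $\Delta$-regular graph, the best exponent is $1$ for $2\le\Delta\le6$, between $3/2$ and $2$ for $7\le\Delta\le10$, and exactly $2$ for $\Delta\ge11$.

**Example 2.** On an oriented ring, one dual variable per agent integrates the difference to the next agent and gives $T=O(1/\lambda_2)$. The analogous choice on the $n\times n$ torus is (4) with

$$(Mx)_i=2x_i-x_{\mathrm{east}(i)}-x_{\mathrm{north}(i)}.$$

Its Fourier symbol $2-{\rm e}^{{\rm i}\theta_1}-{\rm e}^{{\rm i}\theta_2}$ vanishes only at the trivial character, so the algorithm is admissible.

The first-order term of the symbol vanishes in the direction $(1,-1)$, as in (11). At $\theta=(2\pi/n,-2\pi/n)$, the symbol equals $\lambda_2$, and the corresponding mode has characteristic polynomial $s^2+s+\lambda_2^2$. Thus $T\ge1/(2\lambda_2^2)$ when $\lambda_2\le1/2$. Storing the east and north differences separately raises the memory to $N+E=3N$ and reduces $T$ from order $n^4$ to order $n^2$.

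## 6 Conclusion and future work

For admissible linear algorithms whose gains are unchanged on covers, one state per agent and one per link are necessary and sufficient for the relaxation time of ordinary consensus. Under Assumption 3, random labels give a gradual trade-off on trees, but the exponent $1$ still requires memory proportional to the degree.

Three questions remain open. For non-reciprocal algorithms between the two thresholds of Theorem 1, we have not determined where the exponent lies in $[3/2,2]$. We do not know whether Theorem 2 holds without the locality of $e$ and $p$. Finally, our bounds concern $K/\rho$, so they leave open whether an algorithm with little memory can attain a fast asymptotic rate at the price of polynomially large transients.
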